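# Counting Kohlberg Certificates and the Linear Pieces of the Nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified Kohlberg criterion verifies the nucleolus of an $n$-player game with a chain of at most $n-1$ small collections of coalitions. Such a chain also gives a linear formula for the nucleolus in terms of the coalition values. We ask how many formulas there are, that is, how many linear pieces the nucleolus has. Earlier results place the binary logarithm of this number between roughly $n^2$ and $2n^2$. We prove that there are $2^{n^2+o(n^2)}$ pieces, and deduce that simple games have $2^{n^2+o(n^2)}$ distinct nucleoli. We also prove that on convex games the number of pieces falls to $2^{n^2/3+o(n^2)}$.

## 1 Introduction

A sharing rule for a cooperative game turns the values of the coalitions into payoffs for the players. For the Shapley value, one linear formula serves all games. The nucleolus needs a list of linear formulas, each valid on its own region. This paper determines how fast that list grows with the number of players.

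Formally, let $N=\{1,\dots,n\}$ with $n\ge3$. A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^n$ put $x(S)=\sum_{i\in S}x_i$, and call $d(S,x)=v(S)-x(S)$ the *excess* of $S$. The vector $x$ is *efficient* if $x(N)=v(N)$, and is an *imputation* if also $x_i\ge v(\{i\})$ for all $i$. The *nucleolus* $\nu(v)$ of Schmeidler [23] is the imputation whose excesses, sorted in non-increasing order, are lexicographically smallest. Minimizing over all efficient vectors gives the *prenucleolus*. A game is *convex* if $v$ is supermodular, and then the two solutions coincide [19].

A *piece* of the nucleolus is a linear map that agrees with $\nu$ on a non-empty open set of games. Let $P_n$ be the number of pieces, and $P_n^{\rm cx}$ the number that agree with $\nu$ on a non-empty open set of convex games. Logarithms are to base 2.

Piecewise linearity of $\nu$ follows from the criterion of Kohlberg [12], and Brune [5] studied the regions of linearity and their computation. Reijnierse and Potters [22] showed that $2(n-1)$ suitable coalitions determine the nucleolus (see also [7]). This leads to $\log P_n\le(2+o(1))n^2$. Nguyen [16] reduced the criterion to $n-1$ rounds by discarding the coalitions in the span of those already examined, and kept only a few representatives from each round. Benedek, Fliege and Nguyen [3] developed this approach further.

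A single round involves a minimal balanced collection. García-Segador et al. [6] and Bludov and Zuev [4] proved that there are $(1+o(1))2^{n^2-n+1}/n!$ of these, almost all of size $n$. This gives $\log P_n\ge(1-o(1))n^2$. For convex games, the recursive structure of the nucleolus is studied in [14, 1, 13]. To our knowledge, the growth rates of $P_n$ and $P_n^{\rm cx}$ have not been determined.

Our contributions are as follows.

- We prove that $\log P_n=(1+o(1))n^2$ in Section 3.2. The same estimate holds for the number of distinct nucleoli of simple games.
- We construct $n!\,(n-1)!\,2^{n^2-5n+5}$ pieces in the same section. Thus the pieces that come from one balanced collection are a vanishing fraction of the total.
- We prove that $\log P_n^{\rm cx}=(1/3+o(1))n^2$ in Sections 3.3 and 3.4.

## 2 The Kohlberg criterion and the pieces of the nucleolus

We identify each coalition with its vector in $\{0,1\}^n$. This section restates the criterion of [12, 16] in a form suited to counting.

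**Definition 1.** Let $V$ be a subspace containing $N$. A non-empty collection $Q$ of coalitions outside $V$ is *balanced modulo $V$* if $\sum_{S\in Q}\omega_SS\in V$ for some positive weights $\omega_S$.

**Definition 2.** Given collections $R_1,\dots,R_k$, let $V_j$ be the span of $N$ and $R_1\cup\dots\cup R_j$. The sequence $R=(R_1,\dots,R_k)$ is a *certificate* with $k$ rounds if $V_k=\mathbb R^n$ and each $R_j$ is an inclusion-minimal balanced collection modulo $V_{j-1}$. We write $K_n$ for the number of certificates.

**Lemma 1.** *Let $R$ be a certificate and $Z$ a set of its coalitions.*

*(a) Delete any one member of each $R_j$. Then $N$ and the remaining members of $R_1,\dots,R_j$ form a basis of $V_j$, for every $j$.*

*(b) For each game, the system*
$$x(N)=v(N),\qquad d(\cdot,x)=0\text{ on }Z,\qquad d(\cdot,x)\text{ is constant on each }R_j\setminus Z\tag{1}$$
*has at most one solution. For $Z=\emptyset$ it has exactly one, denoted $L_R(v)$, which is linear in $v$.*

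*Proof.* (a) Suppose some linear dependence of $R_j$ modulo $V_{j-1}$ is not proportional to $\omega$. Subtracting a suitable multiple of it from $\omega$ gives a smaller balanced collection, contrary to minimality.

(b) Let $y$ solve the homogeneous system, so that $y\perp V_0$. If $y\perp V_{j-1}$, then $\sum_{S\in R_j}\omega_Sy(S)=0$. As $y(S)$ vanishes on $Z$ and is constant on $R_j\setminus Z$, we get $y\perp V_j$. Hence $y=0$. For $Z=\emptyset$ there are exactly $n$ equations, by (a). ∎

*Remark.* Counting $N$, a certificate with $k$ rounds has $n+k$ coalitions. This is the size conjectured in [16], and it agrees with the bound of [22].

Call $R$ *strict* for $v$ if, at $x=L_R(v)$, each $R_j$ is exactly the set of coalitions of largest excess outside $V_{j-1}$. This is an open condition on $v$.

**Lemma 2.** *(a) If $R$ is strict for $v$, then $L_R(v)$ is the prenucleolus.*

*(b) Every $L_R$ is a piece, and it determines the unordered set $\{R_1,\dots,R_k\}$.*

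*Proof.* (a) Let $x=L_R(v)$ and let $x+y$ be the prenucleolus. Suppose $y\perp V_{j-1}$. The two vectors have the same excesses inside $V_{j-1}$, so the largest excess of $x+y$ outside $V_{j-1}$ is at most that of $x$. Thus $y(S)\ge0$ on $R_j$, and balancedness gives $y\perp V_j$. By induction $y=0$.

(b) Put $v(N)=0$, $v(S)=-n-j$ on $R_j$, and $v(S)=-2n$ on all other non-empty coalitions. Then $L_R(v)=0$, individual rationality holds strictly, and $R$ is strict for $v$. Hence $\nu=L_R$ near $v$.

The map $L_R$ ignores the values of proper coalitions outside the certificate, and the game just constructed gives different rounds different excesses. So two distinct non-empty proper coalitions have equal excess at $L_R(v)$ for every $v$ precisely when they lie in the same $R_j$. ∎

Conversely, Algorithm 1 extracts a certificate from any nucleolus.

> **Algorithm 1: Extracting a certificate.**
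>
> **Input:** a game $v$ and $x=\nu(v)$.
>
> 1. Set $V_0=\operatorname{span}(N)$, $T_0=\{\{i\}:x_i=v(\{i\})\}$ and $j=1$.
> 2. Let $T_j$ be the set of coalitions of largest excess outside $V_{j-1}$.
> 3. Choose a minimal $R_j\subseteq T_j\cup(T_0\setminus V_{j-1})$ that is balanced modulo $V_{j-1}$.
> 4. Set $V_j=V_{j-1}+\operatorname{span}(R_j)$. Stop if $V_j=\mathbb R^n$. Otherwise increase $j$ and return to step 2.

**Lemma 3.** *The nucleolus of any game solves (1) for some certificate $R$ and some set $Z$ of singletons. Consequently $P_n\le2^nK_n$.*

*Proof.* Suppose step 3 is impossible. Gordan's theorem gives $y\perp V_{j-1}$ with $y(S)>0$ on $T_j\cup(T_0\setminus V_{j-1})$. A small move from $x$ in direction $y$ stays in the imputation set, keeps the excesses inside $V_{j-1}$, and lowers the largest excess outside. This contradicts $x=\nu(v)$. So the algorithm returns a certificate, and (1) holds with $Z=T_0\cap\bigcup_jR_j$.

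For each pair $(R,Z)$, choose $n$ independent equations of (1) to obtain a linear map. At every game, $\nu$ agrees with one of these maps. An open set cannot be covered by finitely many proper subspaces, so every piece is one of them. ∎

**Example 1.** For $n=3$ there are two certificates with one round: the three singletons and the three pairs. There are twelve with two rounds, since each of the three complementary pairs can be continued in four ways. For instance, $R_1=\{\{1,2\},\{3\}\}$ and $R_2=\{\{1\},\{2,3\}\}$ give
$$x_3=\tfrac12\big(v(N)+v(\{3\})-v(\{1,2\})\big),\qquad x_1=\tfrac12\big(v(N)+v(\{1\})-v(\{2,3\})\big).$$

## 3 Counting the pieces

For a subspace $V$ let $c(V)=|V\cap\{0,1\}^n|$. An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ coalitions (Odlyzko [17]).

By Lemma 1(a), a certificate is described by an ordered basis $S_1,\dots,S_n$ of coalitions, together with one coalition from $W_r=\operatorname{span}(S_1,\dots,S_r)$ for each $r$. This coalition is the deleted member if a round ends at $r$, and $\emptyset$ otherwise. Hence
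$$K_n\le\sum_{(S_1,\dots,S_n)}\ \prod_{r=1}^nc(W_r).\tag{2}$$

Odlyzko's bound now gives the exponent $3n^2/2$. To reach $n^2$, we must show that bases whose spans contain many coalitions are correspondingly rare. Rank estimates for random matrices address a related question, but they either lose a constant factor in the exponent [9] or concern small corank [10, 24].

### 3.1 Approximating the spans by few subspaces

In this subsection and the next, $n$ is large and $\varepsilon=(\log n)^{-1/4}$.

**Lemma 4.** *There is a family $\mathcal F$ of at most $2^{\varepsilon^2n^2}$ subspaces with the following property. For every rational subspace $V\subseteq\mathbb R^n$, some $F\in\mathcal F$ satisfies*
$$\dim(V\cap F)\ge\log c(V)-2\varepsilon n,\qquad\dim(V+F)\le\dim V+\varepsilon n.$$

The proof selects a term of the canonical filtration of a lattice [8] and labels it by a short fingerprint, as in the container method of Kleitman and Winston [11].

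Put
$$t=10(\log n+2),\qquad s=t^3,\qquad M=(20s)^{1/\varepsilon}=n^{o(1)}.$$
Write $\rho_\sigma(A)=\sum_{x\in A}e^{-\pi\|x\|^2/\sigma^2}$. For a lattice $\Lambda$, let $\Lambda^*$ be its dual inside its span, and let $\mathcal G(\Lambda,\sigma)$ be the distribution on $\Lambda$ proportional to $\rho_\sigma$. We use the reverse Minkowski theorem.

**Theorem 1** (Regev and Stephens-Davidowitz [21]). *If $\Lambda\subseteq\mathbb R^n$ is a lattice all of whose non-zero sublattices have determinant at least 1, then $\rho_{1/t}(\Lambda)\le3/2$.*

For a rational subspace $D$ put $h(D)=\det(D\cap\mathbb Z^n)$, with $h(0)=1$. Recall that $h(D^\perp)=h(D)$. For $\sigma\ge1$, an injective coordinate projection gives
$$\rho_\sigma(D\cap\mathbb Z^n)\le\rho_\sigma(\mathbb Z)^{\dim D}\le(2\sigma)^{\dim D}.\tag{3}$$
In particular, at most $e^{\pi n}(2\sigma)^n\le(50\sigma)^n$ integer vectors have norm at most $\sigma\sqrt n$. A sample from $\mathcal G(\Lambda,\sigma)$ has norm at most $\sigma\sqrt n$ with probability at least $1/2$ [2].

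Call $D$ *dense* if $h(D)\le s^n$ and $\rho_{1/s}((D\cap\mathbb Z^n)^*)\le3/2$. The next estimate is proved in Appendix A.

**Lemma 5.** *Let $D,D'$ be dense, with $\dim D-\dim(D\cap D')\ge\varepsilon n$. Let $X\sim\mathcal G(D\cap\mathbb Z^n,\sqrt2s)$ and $Y\sim\mathcal G(D'^\perp\cap\mathbb Z^n,M)$ be independent. Then $\Pr[\langle X,Y\rangle=0]\le5Ms/\sqrt n$.*

*Proof of Lemma 4.* We first find a large dense subspace of $V$. Choose a rational $D\subseteq V$ minimizing $h(D)t^{-2\dim D}$. The minimum exists because $h(D)^2$ is a positive integer. Put $\Lambda=D\cap\mathbb Z^n$. Comparison with the zero subspace gives $h(D)\le s^n$. If $\Gamma\subseteq\Lambda^*$ is a sublattice of rank $r$, then
$$h(D)\det\Gamma\ge h(D\cap\Gamma^\perp)\ge h(D)t^{-2r}.$$
Theorem 1 applied to $t^2\Lambda^*$ shows that $D$ is dense.

Let $\bar\Lambda$ be the orthogonal projection of $V\cap\mathbb Z^n$ onto $D^\perp$. A sublattice $\Gamma\subseteq\bar\Lambda$ of rank $r$ has a preimage of determinant $h(D)\det\Gamma$, so minimality gives $\det\Gamma\ge t^{2r}$. By Theorem 1, $\rho_t(\bar\Lambda)\le3/2$. The coalitions in $V$ therefore have at most $\frac32e^{\pi n/t^2}$ different projections. Each fibre contains at most $2^{\dim D}$ coalitions, so
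$$\dim D\ge\log c(V)-\varepsilon n.\tag{4}$$

Next we assign a fingerprint to every dense $D$. With $X$ as in Lemma 5, call $y\in\mathbb Z^n$ a *test vector* if $\|y\|\le M\sqrt n$ and $\Pr[\langle X,y\rangle=0]\le n^{-1/4}$. Draw $m=\lceil6n\log(50M)/\log n\rceil$ independent copies of $X$, each conditioned on $\|X\|\le2s\sqrt n$. The expected number of test vectors orthogonal to all of them is at most
$$(50M)^n(2n^{-1/4})^m<1.$$
Fix an outcome for which there is none, and call it the *fingerprint* of $D$. The logarithm of the number of possible fingerprints is at most
$$nm\log(100s)=O\big(\varepsilon^3n^2(\log\log n)^2\big)\le\varepsilon^2n^2.$$

Suppose $D$ and $D'$ have the same fingerprint. It lies in $D'$, so $D'^\perp$ contains no test vector of $D$. Hence $\Pr[\langle X,Y\rangle=0]\ge\frac12n^{-1/4}>5Ms/\sqrt n$. By Lemma 5 and symmetry, $D\cap D'$ has codimension less than $\varepsilon n$ in both $D$ and $D'$.

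Let $\mathcal F$ contain one dense subspace for each fingerprint that occurs. Given $V$, take the member with the same fingerprint as the subspace $D$ in (4). Both inequalities follow. ∎

### 3.2 Counting the pieces for general games

**Theorem 2.** *We have*
$$n!\,(n-1)!\,2^{n^2-5n+5}\ \le\ P_n\ \le\ 2^nK_n\ \le\ 2^{\,n^2+O(n^2/(\log n)^{1/4})}.$$

*Proof. Upper bound.* We estimate (2). Put $\ell=\lceil\varepsilon n\rceil$ and $B=\lfloor n/\ell\rfloor\le1/\varepsilon$. Given a basis and $1\le b\le B$, choose $F_b\in\mathcal F$ for $W_{b\ell}$ by Lemma 4, and set
$$J_b=\{r\le b\ell:S_r\in W_{r-1}+F_b\}.$$
Exactly $\dim(W_{b\ell}+F_b)-\dim F_b$ indices $r\le b\ell$ lie outside $J_b$. Thus
$$|J_b|=\dim(W_{b\ell}\cap F_b)\ge\log c(W_{b\ell})-2\varepsilon n.$$
Since $c(W_r)$ increases with $r$, the term of (2) belonging to this basis satisfies
$$\log\prod_rc(W_r)\le\ell\sum_b\log c(W_{b\ell})+\ell n\le\ell\sum_b|J_b|+O(\varepsilon n^2).\tag{5}$$

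There are $2^{O(\varepsilon n^2)}$ possibilities for the data $(F_b,J_b)_{b\le B}$. Fix these data, and count the corresponding bases by choosing $S_1,S_2,\dots$ in order.

Let $m_r$ be the number of $b$ with $r\in J_b$. If $m_r\ge1$, the smallest such $b$ is at most $B-m_r+1$. Then $S_r$ lies in the known subspace $W_{r-1}+F_b$, whose dimension is at most $(b+1)\ell\le n-(m_r-2)\ell$. So $S_r$ has at most $2^{n-(m_r-2)\ell}$ possible values. This bound also holds when $m_r=0$. The number of bases with the given data is therefore at most
$$2^{\,n^2+2\ell n-\ell\sum_b|J_b|}.$$
The sum $\ell\sum_b|J_b|$ cancels against (5), so $K_n\le2^{n^2+O(\varepsilon n^2)}$. Lemma 3 supplies the middle inequality.

*Lower bound.* Start from the partition $\{N\}$ and split one block at a time until all blocks are singletons. There are $n!(n-1)!/2^{n-1}$ ways to do this. If step $j$ splits a block into $A$ and $A'$, put
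$$R_j=\{A\cup U,\ A'\cup U'\},$$
where $U,U'$ are arbitrary unions of the other $j-1$ blocks. These $4^{j-1}$ choices per step give distinct certificates, in which $V_j$ is spanned by the blocks present after step $j$.

For $j\ge2$, keep only the choices for which the sum of the two vectors in $R_j$ lies outside $V_{j-2}$. This means that the sum takes different values on the two blocks created at step $j-1$. At least one of these blocks is not split at step $j$, and under a uniform choice its value is independently $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. So at least half of the choices remain.

Form a basis from $N$ and one member $S_j$ of each $R_j$. The other member of $R_j$ has a non-zero coefficient on $S_{j-1}$. By Lemma 1(a), $R_{j-1}$ must then precede $R_j$ in any certificate made of these collections. Our certificates therefore have distinct unordered sets of rounds. By Lemma 2(b), they give at least
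$$\frac{n!\,(n-1)!}{2^{n-1}}\prod_{j=2}^{n-1}\frac{4^{j-1}}2=n!\,(n-1)!\,2^{n^2-5n+5}$$
distinct pieces. ∎

*Remark.* The games in the proof of Lemma 2(b), and all games near them, are superadditive and have non-empty cores. Theorem 2 therefore also holds on that class.

**Corollary 1.** *The number of vectors that are nucleoli of simple games on $N$ is $2^{n^2+o(n^2)}$.*

*Proof.* A simple game takes values in $\{0,1\}$, and (1) involves fewer than $2n$ values. By Lemma 3 there are at most $2^{3n}K_n$ nucleoli.

For the lower bound, Peleg [18] proved that in a constant-sum weighted majority game, $S$ wins if and only if the nucleolus gives it more than $1/2$. Distinct games of this kind thus have distinct nucleoli. Every threshold function of $n-1$ variables arises from such a game by negating some variables and fixing the last one. By Zuev's theorem [25], there are $2^{n^2-o(n^2)}$ of these functions. ∎

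### 3.3 Reducing convex games to cut systems

Consider a binary tree whose nodes are non-empty coalitions. Its root is $N$, its leaves are the singletons, and every internal node is the disjoint union of its two children. We write $a'$ for the sibling of a non-root node $a$.

**Definition 3.** A *cut system* is such a tree together with a coalition $X_a$ for each non-root node $a$, such that $a\subseteq X_a\subseteq N\setminus a'$ and
$$X_c\subseteq X_a\quad\text{or}\quad X_c\supseteq X_{a'}\qquad\text{for all non-root nodes }c\subsetneq a.\tag{6}$$
We write $C_n$ for the number of cut systems.

The next proof combines the reduction of Maschler, Peleg and Shapley [14] (see also [13, Proposition 3]) with the partitions and antipartitions of Arin and Iñarra [1].

**Lemma 6.** $P_n^{\rm cx}\le3^nC_n$.

*Proof.* Let $v$ be convex and put $d=d(\cdot,\nu(v))$, a supermodular function. The prenucleolus lies in the prekernel [19], which means that
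$$\max\{d(S):i\in S,\ j\notin S\}\ \text{ is symmetric in }i,j.\tag{7}$$
Say that $S$ *splits* $B$ if $\emptyset\ne S\cap B\ne B$.

We build a cut system downwards from the root. For a node $B$ already built, let $\mathcal L_B$ consist of the coalitions $S$ such that $S\subseteq X_a$ or $S\supseteq X_{a'}$ for every non-root node $a\supseteq B$. This family is closed under union and intersection. At the current leaves we maintain the following property, which is trivial at the root:

(∗) If $S$ splits $B$, then some $S^*\in\mathcal L_B$ has $S^*\cap B=S\cap B$ and $d(S^*)\ge d(S)$.

Let $B$ be a current leaf with $|B|\ge2$. Maximize $d$ over the coalitions that split $B$, and let $\mathcal T$ be the family of traces of the maximizers on $B$. By supermodularity, if two members of $\mathcal T$ intersect and do not cover $B$, then their union and intersection lie in $\mathcal T$.

Let $B_1$ be inclusion-minimal among the members of $\mathcal T$ and their complements in $B$. Suppose first that $B_1\in\mathcal T$. No $T\in\mathcal T$ splits $B_1$, since otherwise $T\cap B_1$ or $B\setminus T$ would contradict minimality. By (7), the members disjoint from $B_1$ cover $B\setminus B_1$. The maximal ones among them are pairwise disjoint. So $\mathcal T$ contains a partition $B_1,\dots,B_p$ of $B$. By (∗), there are maximizers $Y_1,\dots,Y_p\in\mathcal L_B$ with these traces.

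Attach below $B$ any binary tree with leaves $B_1,\dots,B_p$, and put $X_a=\bigcup_{B_b\subseteq a}Y_b$ for its new nodes. These sets lie in $\mathcal L_B$ and increase with $a$, so (6) is preserved.

We check (∗) for $B_1$; the other parts are treated in the same way. By (∗) for $B$, it suffices to consider $S\in\mathcal L_B$ splitting $B_1$.

- If $S\cup Y_1$ splits $B$, supermodularity gives $d(S\cap Y_1)\ge d(S)$. Take $S^*=S\cap Y_1$.
- Otherwise $S\supseteq B\setminus B_1$. Then $S\cap Y_2$ splits $B$, so $d(S\cup Y_2)\ge d(S)$. Repeating this step, take $S^*=S\cup Y_2\cup\dots\cup Y_p$.

In both cases $S^*\in\mathcal L_{B_1}$.

If instead $B\setminus B_1\in\mathcal T$, apply this argument to $S\mapsto d(N\setminus S)$, with each $X_a$ replaced by $N\setminus X_{a'}$, and then transform back. This symmetry preserves (6), (7) and (∗). It yields maximizers $Y_b=X_{B_b'}$ with traces $B\setminus B_b$.

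Efficiency and the equations $d(Y_1,x)=\dots=d(Y_p,x)$ from all steps determine $x=\nu(v)$. Indeed, let $y$ solve the homogeneous system, and suppose that it vanishes on the nodes built before $B$ is processed. Each $Y_b\setminus B$ is a disjoint union of such nodes. Hence $y(B_1)=\dots=y(B_p)$, and these numbers sum to zero. By induction $y=0$.

The equations can be recovered from the cut system by marking each internal node as a step of the first kind, a step of the second kind, or neither. The bound follows as in Lemma 3. ∎

### 3.4 Counting the pieces for convex games

We need an inequality of Turán type, which is proved in Appendix B.

**Lemma 7.** *Let $g_1,\dots,g_m$ be positive integers, and let $r_{ij},u_{ij}\ge0$ for $i<j$. Assume:*

*(a) $r_{ij}\le\min\{u_{ij},\ 0.4+0.6u_{ij},\ 1.18\}$, and $r_{ij}\le1$ if $g_j=1$;*

*(b) $\sum_{i\in I}u_{ik}\le2$ whenever $I\subseteq\{1,\dots,k-1\}$ and $r_{ij}>0$ for all $i<j$ in $I$.*

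*Then $\sum_{i<j}x_ix_jr_{ij}/g_i\le1/3$ for every probability vector $x$.*

**Lemma 8.** $\log C_n\le n^2/3+o(n^2)$.

*Proof.* There are at most $(2n)^n$ trees. Fix one, and choose a cut system on it uniformly at random. For a fixed small $\delta>0$, we show that its entropy is at most
$$\big(\tfrac13+O(\delta\log\tfrac1\delta)+o(1)\big)n^2.$$

**Step 1: groups and bits.** Call a node *large* if it has more than $\delta n$ players, and *small* otherwise. The maximal small nodes are called *groups*, and they partition $N$. For a group $j$ put $g_j=|j|$. Its $2g_j$ *rows* are $j$, $j'$ and the *inner* rows $c\subsetneq j$. Rows shared by two sibling groups are counted for both.

For groups, write $i\prec j$ if $j\subsetneq i'$. This is a partial order. There are at most $1/\delta$ minimal large nodes, and the groups hanging from the path to any one of them form two chains. So $2/\delta$ chains cover all groups.

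If $i\prec j$ and $c$ is a row of $j$, then by (6) $X_c$ either contains $i$ or is disjoint from it. Put $\xi(i,c)=1$ or $0$ accordingly. For $i\prec j\prec k$ and a row $c$ of $k$, condition (6) gives
$$\xi(j,c)=1\Rightarrow\xi(i,c)\ge\xi(i,j),\qquad\xi(j,c)=0\Rightarrow\xi(i,c)\le\xi(i,j').\tag{8}$$

A cut system is determined by one bit for each pair $c\subsetneq a$, recording which alternative holds in (6). Call this bit *minor* if $a$ is small, or $a,a'$ are both large, or $c,c'$ are both large. There are at most $2\delta n^2+O(n/\delta)$ minor bits. Every other bit is some $\xi(i,c)$.

The minor bits determine whether a row $c$ of $j$ is *low*, meaning $X_c\subseteq X_j$, or *high*, meaning $X_c\supseteq X_{j'}$.

**Step 2: near independence.** We use the conditioning argument of Raghavendra and Tan [20]. Distribute the rows of each group among its players, two each. If $p\in i$, $q\in j$ and $i\prec j$, let $Z_{pq}=Z_{qp}$ consist of $\xi(i,j)$, $\xi(i,j')$ and the bits $\xi(i,c)$ for the two rows of $q$. For other pairs let $Z_{pq}$ be constant.

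Choose independent uniform players $p_1,p_2,\dots$. Let $\mathcal Z_r$ consist of the minor bits and all $Z_{pq}$ with $p\in\{p_1,\dots,p_r\}$. Let $\eta_r$ be the average of $H(Z_{pq}\mid\mathcal Z_r)$ over $p,q,p_1,\dots,p_r$. This sequence is non-increasing in $[0,4]$, so some $r\le\sqrt n$ has $\eta_r-\eta_{r+2}=O(n^{-1/2})$.

Four independent uniform players define six variables $Z_{pq}$. Given $\mathcal Z_r$ and the other five, each has average entropy at least $\eta_{r+2}$. So the relative entropy of their conditional joint law with respect to the product of its marginals averages at most $6(\eta_r-\eta_{r+2})$. Fix $p_1,\dots,p_r$ for which this bound holds.

By Markov's inequality, with probability $1-o(1)$ the value of $\mathcal Z_r$ makes the average over quadruples at most $n^{-1/4}$. The other values contribute $o(n^2)$ to the entropy, and $H(\mathcal Z_r)=O(\delta n^2)$. We may therefore condition on one of the former values from now on.

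Call a value of a bit *likely* if it has probability at least $\delta$. Call the bit *free* if both values are likely. Pinsker's inequality gives:

(†) For all but $o(n^4)$ quadruples of players, any likely values of up to four bits, taken from different variables among the six, occur together in some cut system.

**Step 3: two rare configurations.** Call $i\prec j$ *positive* if $\xi(i,j)=1$ is likely, and *negative* if $\xi(i,j')=0$ is likely. A free bit $\xi(i,c)$ on a low row of $j$ makes the pair positive. A free bit on a high row makes it negative.

We first show that only $o(n^2)$ free bits belong to pairs that are both positive and negative and have $g_j\le1/\delta$. Fix one of the $2/\delta$ chains. Form a bipartite graph by joining each player of $i$ to the row $c$, for every such bit $\xi(i,c)$ with $j$ in this chain.

Consider a 4-cycle whose players lie in groups $i_1,i_2$ and whose rows belong to groups $j\prec k$. Let $c$ be its row in $k$. The values
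$$\xi(i_1,j)=1,\quad\xi(i_1,c)=0,\quad\xi(i_2,j')=0,\quad\xi(i_2,c)=1$$
are all likely, but together they contradict (8). By (†) there are $o(n^4)$ such cycles. Only $O(n^3/\delta)$ further 4-cycles have both rows in one group. By Cauchy–Schwarz the graph has $o(n^2)$ edges, as required.

For $i\prec j$, let $F_{ij}$ be the set of rows $c$ of $j$ with $\xi(i,c)$ free, subject to two modifications:

- If $g_j>1/\delta$, remove the rows $j$ and $j'$.
- If $g_j\le1/\delta$ and the pair is both positive and negative, remove all rows.

This removes at most $2\delta n^2+o(n^2)$ bits. The members of each $F_{ij}$ are now all inner, all low, or all high.

Next suppose that $i\prec j\prec k$, $F_{ij}\ne\emptyset$ and $c\in F_{ik}\cap F_{jk}$. If $i\prec j$ is positive, the likely values $\xi(i,j)=1$, $\xi(j,c)=1$, $\xi(i,c)=0$ contradict (8). If it is negative, so do $\xi(i,j')=0$, $\xi(j,c)=0$, $\xi(i,c)=1$. By (†),
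$$\sum_{i\prec j\prec k,\ F_{ij}\ne\emptyset}g_ig_j\,|F_{ik}\cap F_{jk}|=o(n^3).\tag{9}$$

**Step 4: the entropy.** Let $2^{w_{ij}}$ be the number of values taken by $(\xi(i,c))_{c\in F_{ij}}$. A bit that is not free has entropy $O(\delta\log\frac1\delta)$. It therefore remains to prove that
$$\sum_{i\prec j}w_{ij}\le n^2/3+o(n^2).\tag{10}$$
Put $r_{ij}=w_{ij}/g_j$ and $u_{ij}=|F_{ij}|/g_j$, and set both to zero for incomparable groups. Lemma 9 in Appendix B shows that these numbers satisfy condition (a) of Lemma 7.

Fix an integer $L$ and sample $L$ independent uniform players. Order their groups by a linear extension of $\prec$, and let $x_i$ be the fraction of the sample that falls in $i$. Let $\Delta$ be the sum of $|F_{ik}\cap F_{jk}|/g_k$ over sampled groups $i\prec j\prec k$ with $F_{ij}\ne\emptyset$. A given triple is sampled with probability at most $L^3g_ig_jg_k/n^3$. Thus $\mathbb E\Delta=o(1)$ by (9).

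Since $k$ has $2g_k$ rows, inclusion–exclusion gives condition (b) on the sample with $2+\Delta$ in place of 2. Dividing all $r_{ij}$ and $u_{ij}$ by $1+\Delta$ restores (b) and preserves (a). Applying Lemma 7 and taking expectations, we obtain
$$\Big(1-\frac1L\Big)\frac1{n^2}\sum_{i\prec j}w_{ij}=\mathbb E\sum_{i\prec j}\frac{x_ix_jr_{ij}}{g_i}\le\frac{1+\mathbb E\Delta}3.$$
As $L$ is arbitrary, (10) follows. Letting $\delta\to0$ completes the proof. ∎

**Theorem 3.** *We have $2^{\lfloor(n-1)^2/3\rfloor}\le P_n^{\rm cx}\le2^{n^2/3+o(n^2)}$.*

*Proof.* The upper bound follows from Lemmas 6 and 8. For the lower bound, divide $1,\dots,n-1$ into consecutive intervals $A,B,C$ of sizes as equal as possible. There are $2^{\lfloor(n-1)^2/3\rfloor}$ tripartite graphs with these parts. We construct a different piece for each.

Let $\Gamma_i$ consist of $n$ and the neighbours of $i$ that are larger than $i$. Put $p_i(S)=|S\cap\Gamma_i|/|\Gamma_i|$, and define $f_i(S)$ as follows.

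| | $i\in S$ | $i\notin S$ |
|---|---|---|
| $i\in A$ | $1-p_i(S)$ | $\lceil p_i(S)\rceil$ |
| $i\in B\cup C$ | $\lceil1-p_i(S)\rceil$ | $p_i(S)$ |

All four expressions are submodular and do not depend on whether $i\in S$. Those for $i\in S$ are non-increasing and those for $i\notin S$ are non-decreasing, so $f_i$ is submodular. Also $f_i(\emptyset)=f_i(N)=0$. Hence $v=-\sum_{i<n}W^if_i$ is a convex game for every $W>0$. We fix $n$ and let $W$ be large.

The *level* of a non-empty proper coalition $S$ is the largest $j$ such that $S$ contains exactly one of $j$ and $n$. At level $j$ we have $f_j(S)=1$, and $f_i(S)=0$ for $i>j$.

Define coalitions $S_j^+\ni j$ and $S_j^-\not\ni j$ of level $j$ by deciding the membership of $i=j-1,\dots,1$ in turn so as to minimize $f_i$. This is well defined because $f_i$ involves only the players $i,\dots,n$. The two options always differ by at least $1/n$.

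The pairs $R_j=\{S_j^+,S_j^-\}$ form a certificate $R$, in which $V_j$ consists of the vectors that are constant on $\{j+1,\dots,n\}$. Let $x=L_R(v)$. Since $x(N)=0$, for $S$ of level $j$ the payoff $x(S)$ is a signed sum of $x_j$ and some earlier coordinates. The equation $d(S_j^+,x)=d(S_j^-,x)$ then gives $x_j=O(W^{j-1})$ by induction.

A coalition of level $j$ thus has excess $-W^j+O(W^{j-1})$. Suppose such a coalition $S$ is not in $R_j$. Compare it with the member $S^*\in R_j$ that agrees with it on $j$, and let $i$ be the largest player on which they differ. Then
$$d(S,x)\le d(S^*,x)-W^i/n+O(W^{i-1}).$$
The coalitions outside $V_{j-1}$ are those of level at least $j$, so $R$ is strict for $v$ when $W$ is large. The convex games form a convex cone with non-empty interior. By Lemma 2(a), $L_R$ therefore agrees with $\nu$ on an open set of convex games near $v$.

Finally, for $j\in B\cup C$ the neighbours of $j$ in $A$ form the set $S_j^+\cap A$. For $j\in C$ its neighbours in $B$ form the set $B\setminus S_j^-$. The index $j$ and the sign can be read from each coalition, so by Lemma 2(b) the map $L_R$ determines the graph. ∎

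## 4 Conclusion

A Kohlberg certificate can contain $2n-2$ coalitions of $n$ bits each. We have shown that $(1+o(1))n^2$ bits are necessary and sufficient to specify the formula it defines, and that for convex games the answer is $(1/3+o(1))n^2$ bits. The second-order terms remain open. We conjecture that the lower bound in Theorem 2 is accurate up to a factor $2^{O(n)}$, so that $\log P_n=n^2+2n\log n+O(n)$.

## Appendix A: Proof of Lemma 5

We use the following standard consequences of Poisson summation [2]. For a lattice $\Gamma$ of rank $r$ and $U\sim\mathcal G(\Gamma,\sigma)$,
$$\rho_\sigma(\Gamma)\ge\frac{\sigma^r}{\det\Gamma},\qquad\rho_\sigma(\Gamma+z)\le\rho_\sigma(\Gamma),\qquad\mathbb Ee^{2\pi\langle U,z\rangle}\le e^{\pi\sigma^2\|z\|^2}.$$
For $z$ in the span of $\Gamma$, we also have $0\le\mathbb Ee^{2\pi\mathrm i\langle U,z\rangle}\le\rho_{1/\sigma}(\Gamma^*+z)$.

Let $\Lambda=D\cap\mathbb Z^n$ and let $\Pi$ be the orthogonal projection onto $D$. Then $\Pi Y\in\Lambda^*$. Put $q=\dim D'^\perp$. The kernel of $\Pi$ on $D'^\perp$ is $(D+D')^\perp$, which has dimension at most $q-\varepsilon n$. By (3) and $h(D'^\perp)\le s^n$, every $w\in\Lambda^*$ satisfies
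$$\Pr[\Pi Y=w]\le\frac{(2M)^{q-\varepsilon n}}{M^q/s^n}\le(2s)^nM^{-\varepsilon n}=10^{-n}.$$
Since $D$ is dense, it follows that
$$\mathbb Ee^{-\pi s^2\|\Pi Y\|^2}\le\tfrac32\,10^{-n}\le e^{-\pi n/2}.\tag{11}$$

Let $\varphi(\theta)=\mathbb Ee^{2\pi\mathrm i\theta\langle X,Y\rangle}$ and $|\theta|\le\theta_0=1/(3Ms)$. Averaging first over $X$ and then using Cauchy–Schwarz gives
$$\begin{aligned}0\le\varphi(\theta)&\le\mathbb E\sum_{w\in\Lambda^*}e^{-2\pi s^2\|w+\theta\Pi Y\|^2}\\&\le\sum_{w\in\Lambda^*}e^{-2\pi s^2\|w\|^2}\Big(\mathbb Ee^{-8\pi s^2\theta\langle w,Y\rangle}\Big)^{1/2}\Big(\mathbb Ee^{-4\pi s^2\theta^2\|\Pi Y\|^2}\Big)^{1/2}.\end{aligned}$$
The first square root is at most $e^{8\pi M^2s^4\theta^2\|w\|^2}\le e^{\pi s^2\|w\|^2}$. As $4\theta^2\le1$, Jensen's inequality and (11) bound the second by $e^{-\pi n\theta^2}$. Hence $\varphi(\theta)\le\frac32e^{-\pi n\theta^2}$.

The Fourier transform of $\theta_0^{-1}(1-|\theta|/\theta_0)_+$ is non-negative and equals 1 at the origin. Therefore
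$$\Pr[\langle X,Y\rangle=0]\le\frac1{\theta_0}\int_{-\theta_0}^{\theta_0}\varphi(\theta)\,d\theta\le\frac{9Ms}{2\sqrt n}.\qquad∎$$

## Appendix B: Two estimates for cut systems

*Proof of Lemma 7.* For $i<j$ put $\kappa_{ij}=\kappa_{ji}=r_{ij}/g_i$. Suppose that the maximum exceeds $1/3$. Following Motzkin and Straus [15], take a maximizer with smallest support and discard the other indices. Then every $r_{ij}$ is positive, since otherwise the objective is linear when mass is shifted between $i$ and $j$.

All partial derivatives $\partial_j=\sum_{i\ne j}\kappa_{ij}x_i$ equal twice the maximum. So $2/3<\partial_j\le1.18(1-x_j)$, which gives $x_j<0.4351$. In particular there are at least three indices.

Let $k$ be the last index. Among the others, let $a$ and $b$ give the largest and second largest values of $x_i/g_i$, and call these values $\alpha\ge\beta$. By (a) and (b),
$$\partial_k\le r_{ak}\alpha+(2-u_{ak})\beta\le\max\{\alpha+\beta,\ 1.18\alpha+0.7\beta\}.\tag{12}$$
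For the second inequality, use $u_{ak}\ge r_{ak}$ when $r_{ak}\le1$, and $u_{ak}\ge(r_{ak}-0.4)/0.6$ when $1\le r_{ak}\le1.18$.

Since $\partial_k>2/3$ and $\alpha<0.4351$, inequality (12) forces $\beta>0.2176$. Hence $g_a=g_b=1$, so $x_a=\alpha$, $x_b=\beta$ and $\kappa_{ab}\le1$.

Every other index $j$ has $\kappa_{aj}+\kappa_{bj}\le2$. If $j$ follows both $a$ and $b$, this holds by (a) and (b). If $g_j=1$, both terms are at most 1. In the remaining case, one term is at most $1/2$ and the other is at most $1.18$. Therefore
$$\tfrac43<\partial_a+\partial_b\le\alpha+\beta+2(1-\alpha-\beta),$$
which gives $\alpha+\beta<2/3$.

By (12) we now have $1.18\alpha+0.7\beta>2/3>\alpha+\beta$. Thus $\alpha>\frac53\beta$ and $\beta<1/4$. Finally $\partial_a\le\beta+1.18(1-\alpha-\beta)$, so
$$\tfrac43<\partial_a+\partial_k\le1.18+0.52\beta<1.31,$$
a contradiction. ∎

**Lemma 9.** *In the setting of Lemma 8, fix the minor bits and groups $i\prec j$, and put $g=g_j$. Let $F$ be a set of rows of $j$ that are all inner, all low, or all high. Suppose $(\xi(i,c))_{c\in F}$ takes $2^w$ values. Then*
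$$w\le\min\{|F|,\ 0.4g+0.6|F|,\ 1.18g\},$$
*and $w\le1$ if $g=1$.*

*Proof.* Clearly $w\le|F|$, and $|F|\le1$ if $g=1$. For $c\subsetneq a\subseteq j$, the minor bits select one alternative of (6). Record it as $c\le a$ or $a'\le c$, and take the preorder generated by these relations. The labelling $c\mapsto\xi(i,c)$ is monotone.

*The second bound.* We show by induction that an antichain of nodes strictly inside a node $a\subseteq j$ has at most $|a|$ elements. Let $b,b'$ be the children of $a$.

- An antichain containing both children has no other element.
- An antichain containing neither has at most $|b|+|b'|$ elements.
- Suppose it contains $b$ but not $b'$. Its elements strictly inside $b$ are $\ge b'$, and those strictly inside $b'$ are $\le b'$. So only one kind occurs, and its size is at most $1+\max(|b|,|b'|)\le|a|$.

The row $j$ is comparable with all low rows, and $j'$ with all high rows. By Dilworth's theorem, $F$ is thus a disjoint union of $g$ possibly empty chains. A chain with $\ell$ elements has at most $\ell+1\le2^{0.4+0.6\ell}$ monotone labellings. Multiplying gives the second bound.

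*The third bound.* Let $Q(a)$ be the number of $0/1$ labellings of the nodes strictly inside $a$ that respect the generating relations among them. If the children $(b,b')$ receive the labels $(1,0)$, every label inside $b'$ is forced. This leaves at most $Q(b)$ labellings. Likewise $(0,1)$ leaves at most $Q(b')$.

A labelling of the nodes strictly inside $b$ and $b'$ that is compatible with both $(0,0)$ and $(1,1)$ is completely forced. These two cases together therefore contribute at most $Q(b)Q(b')+1$. Putting $\bar Q=Q+1$, we obtain
$$\bar Q(a)\le\bar Q(b)\bar Q(b')+1.$$

We claim that $\bar Q(a)\le\lambda^{|a|}-0.13$, where $\lambda=2.265<2^{1.18}$. For $|a|=1,2,3$ the recursion gives the bounds $2,5,11$, which suffice. For $|a|\ge4$ we have $\lambda^{|b|}+\lambda^{|b'|}\ge2\lambda^2>10$, and induction gives
$$\bar Q(a)\le\lambda^{|a|}-1.3+0.0169+1<\lambda^{|a|}-0.13.$$

The inner rows have at most $Q(j)$ labellings. The low rows have at most $Q(j)+1$, because they all vanish when $\xi(i,j)=0$. The high rows are symmetric. Hence $2^w\le\bar Q(j)\le2^{1.18g}$. ∎
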